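\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\out}{\operatorname{out}}

\title[Optimal Colorings of Defect Two on Surfaces]{Optimal Colorings of Defect Two in the Max $3$-Cut Game on Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the \emph{max $k$-cut game}, each vertex of an undirected, unweighted graph picks one of $k$ colors and earns one unit for each neighbor of another color. An optimal coloring need not be a \emph{strong equilibrium}. With planar and toroidal graphs in mind, Garuglieri et al.\ proposed to study optimal colorings of \emph{defect} at most two, in which no vertex has more than two neighbors of its own color. We ask on which closed surfaces such colorings are always strong equilibria. For $k=3$ we prove that these are exactly the sphere and the projective plane. As a consequence, for every $k$, all optimal colorings of planar graphs of maximum degree at most $8$ are strong equilibria. With no bound on the degree or the defect, we show that optimal colorings of planar graphs are $23$-strong equilibria. Whether they are always strong remains open.
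\end{abstract}

\maketitle

\section{Introduction}

The max $k$-cut problem asks for a coloring of the vertices of a graph, with $k$ colors, that leaves as few monochromatic edges as possible. It is NP-hard already for two colors. A standard application is the assignment of channels to transmitters that interfere with each other. There the graph comes from a map, so it is drawn on a surface.

In the \emph{max $k$-cut game} the vertices choose their own colors, and each wants to differ from as many neighbors as it can. A coloring is a \emph{strong equilibrium} (SE) \cite{aumann} if no coalition can change its colors to the strict benefit of all its members. It is a \emph{$q$-SE} if no coalition of at most $q$ players can do so.

Gourv\`es and Monnot \cite{gm1,gm2} proved that optimal colorings are SE when $k=2$. For $k\ge3$ and weighted graphs, they showed that optimal colorings are $3$-SE but need not be $4$-SE. For unweighted graphs, Carosi et al.\ \cite{cfgm} proved that optimal colorings are $5$-SE, and that they are SE when the maximum degree is at most $2k-1$. Garuglieri et al.\ \cite{gmmpr} improved $5$ to $7$.

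Both \cite{cfgm} and \cite{gmmpr} conjectured that every optimal coloring of an unweighted graph is an SE. Proofs were announced in \cite{mmpr,prm}, but Gogoi \cite{gogoi} has since given a counterexample for every $k\ge3$. For $k=3$ it has $91$ vertices and contains $K_{25,25,25}$, and some of its vertices have four neighbors of their own color.

That example leaves open a second conjecture of \cite{gmmpr}. A $(k,d)$-coloring is a $k$-coloring in which each vertex has at most $d$ neighbors of its own color. The conjecture says that an optimal coloring which is a $(k,2)$-coloring is an SE, for graphs with no $(k,1)$-coloring. Its stated aim was to reach planar and toroidal graphs, which all have $(3,2)$-colorings \cite{ccw,cgj}. This suggests asking whether the surface itself matters: \emph{on which surfaces is every optimal $(3,2)$-coloring a strong equilibrium?} Three colors is the natural case, because it is the only one left open in the plane by \cite{gm1} and the Four Color Theorem.

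\medskip
\noindent\textbf{Our results.}
We show that the answer is the sphere and the projective plane, and no other closed surface (Theorem \ref{thm:main}). So the second conjecture of \cite{gmmpr} is true for planar graphs and false for toroidal graphs. Our counterexamples have $24$ vertices on the torus and $26$ on the Klein bottle.

For planar graphs and any $k$, we deduce that all optimal colorings are SE when the maximum degree is at most $8$. For $k=3$, the bound of \cite{cfgm} covers degree $5$. We also prove that optimal colorings of arbitrary planar graphs are $23$-SE (Theorem \ref{thm:planar}). We do not settle whether they are always SE.

The positive half of Theorem \ref{thm:main} does not follow from the planarity of the coalition alone, as Proposition \ref{prop:snub} shows. Its proof recolors the players \emph{outside} the coalition, separately in each of the regions into which the coalition divides the surface.

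Section 2 gives the definitions and the known results that we use. Section 3 contains the proofs and the counterexamples. Section 4 discusses what remains open.

\section{Preliminaries}

Let $G=(V,E)$ be a finite simple graph and $K$ a set of $k\ge2$ colors. We write $\delta(v)$ for the degree of $v$ and $G(X)$ for the subgraph induced by $X\subseteq V$. A \emph{coloring} is any $\sigma\in K^V$. The \emph{payoff} $\mu_v(\sigma)$ is the number of neighbors $w$ of $v$ with $\sigma_w\ne\sigma_v$.

A \emph{conflict} is an edge whose ends have the same color. We denote by $M(\sigma)$ the number of conflicts, and by $M_X(\sigma)$ the number of those with both ends in $X$. A coloring is \emph{optimal} if it minimizes $M$ over all colorings. The \emph{defect} of $v$ is $\delta(v)-\mu_v(\sigma)$, and the defect of $\sigma$ is the largest defect of a vertex.

A nonempty coalition $C\subseteq V$ \emph{strongly deviates} from $\sigma$ to $\gamma$ if the two colorings differ exactly on $C$ and $\mu_v(\gamma)>\mu_v(\sigma)$ for all $v\in C$. Requiring every member to move loses nothing, since the others can be dropped from the coalition. Thus $\sigma$ is an SE if no coalition strongly deviates from it, and a $q$-SE if none with $|C|\le q$ does. For $X\subseteq C$ we put
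\[
g(X)=\sum_{v\in X}\bigl(\mu_v(\gamma)-\mu_v(\sigma)\bigr).
\]
In a strong deviation $g(X)\ge|X|$. As in \cite{gmmpr}, $P_X(\sigma,\gamma)$ counts the edges of $G(X)$ that are conflicts in $\sigma$ but not in $\gamma$.

\begin{theorem}[from \cite{gm1}]\label{thm:two}
For $k=2$, every optimal coloring is an SE.
\end{theorem}

\begin{theorem}[Four Color Theorem, from \cite{ah}]\label{thm:four}
Every planar graph has a $4$-coloring without conflicts.
\end{theorem}

Surfaces are connected and closed; see \cite{mt} for background. The Euler characteristic $\chi$ is $2$ for the sphere and $1$ for the projective plane. Every other surface has $\chi\le0$ and is obtained from the torus or the Klein bottle by adding zero or more handles or crosscaps.

Let a simple graph $H$ be embedded in a surface. Its \emph{faces} are the connected components of its complement, and they need not be discs. A face $F$ is bounded by one or more closed walks, of total length $\ell_F$. Each edge is traversed twice in all. Euler's inequality says that $H$ has at least $\chi-|V(H)|+|E(H)|$ faces, which gives
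\begin{equation}\label{eq:euler}
\sum_F(\ell_F-2)\le 2\bigl(|V(H)|-\chi\bigr).
\end{equation}
If every component of $H$ contains a cycle, then every boundary walk has length at least $3$, and every face with $\ell_F\le4$ is bounded by a single cycle.

We close the section with an example that we will use to read the results.

\begin{example}\label{ex:radio}
A territory is divided into connected districts. Each district runs a transmitter on one of three channels, and two districts interfere if they share a stretch of border and use the same channel. An authority assigns the channels so as to minimize the number of interfering pairs. This is an optimal coloring of a planar graph. It is an SE if no group of districts can retune so that each of them suffers less interference.
\end{example}

\section{The stability of optimal colorings on surfaces}

Up to the end of Proposition \ref{prop:defect}, we assume that $K=\mathbb Z_3$, that $\sigma$ is optimal, and that $C$ strongly deviates from $\sigma$ to $\gamma$.

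For adjacent $v,w\in C$ we draw an \emph{arrow} $v\to w$ when $\gamma_v=\sigma_w$. For $X\subseteq C$, let $\out(X)$ be the number of arrows from $X$ to $C\setminus X$. The first lemma tests $\sigma$ against the deviation of a part of the coalition. The identity \eqref{eq:identity} is known, from the proof of \cite[Lemma 1]{gmmpr} and from \cite[Lemma 7]{gogoi}.

\begin{lemma}\label{lem:part}
For every $X\subseteq C$ we have $g(X)\le P_X(\sigma,\gamma)+\out(X)$. Moreover,
\begin{equation}\label{eq:identity}
M(\gamma)-M(\sigma)+g(C)=M_C(\sigma)-M_C(\gamma).
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau$ agree with $\gamma$ on $X$ and with $\sigma$ elsewhere. We compute the contribution of an edge $vw$ to $M(\tau)-M(\sigma)+g(X)$, writing $[\cdot]$ for an indicator.
\begin{itemize}
\item If $v,w\notin X$, it is $0$.
\item If $v,w\in X$, it is $[\sigma_v=\sigma_w]-[\gamma_v=\gamma_w]$.
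\item If $v\in X$ and $w\notin X$, it is $[\gamma_v=\sigma_w]-[\gamma_v=\gamma_w]$. This is $0$ when $w\notin C$, and at most $[v\to w]$ when $w\in C$.
\end{itemize}
Since $M(\tau)\ge M(\sigma)$, the inequality follows. Taking $X=C$ gives \eqref{eq:identity}.
\end{proof}

The \emph{sign} of $v\in C$ is $\gamma_v-\sigma_v\in\{+1,-1\}$. It splits $C$ into $C^+$ and $C^-$. Let $H$ be the graph on $C$ formed by the edges of $G(C)$ that are not conflicts in $\gamma$. Every arrow lies on an edge of $H$, because $\gamma_v=\sigma_w$ implies $\gamma_v\ne\gamma_w$.

\begin{lemma}\label{lem:kinds}
Every edge $vw$ of $H$ is of exactly one of the following kinds:
\begin{itemize}
\item \emph{resolved}: opposite signs, $\sigma_v=\sigma_w$, and no arrow;
\item \emph{one-way}: equal signs, $\sigma_v\ne\sigma_w$, and exactly one arrow;
\item \emph{swap}: opposite signs, $\sigma_v\ne\sigma_w$, and both arrows.
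\end{itemize}
If $p$, $a$ and $s$ are the numbers of edges of these three kinds, in this order, then
\begin{equation}\label{eq:three}
g(C)\le p,\qquad g(C)\le a,\qquad g(C)\le 2s.
\end{equation}
Furthermore, every component of $H$ contains a cycle.
\end{lemma}

\begin{proof}
Name the colors so that $(\sigma_v,\gamma_v)=(0,1)$; renaming does not affect whether two signs are equal. Since $\gamma_w\ne1$, the pair $(\sigma_w,\gamma_w)$ is $(0,2)$, $(1,2)$, $(2,0)$ or $(1,0)$. The first gives a resolved edge, the next two give one-way edges, and the last gives a swap.

The remaining claims follow from Lemma \ref{lem:part}. The choice $X=C$ gives $g(C)\le p$.

Next, split $C$ into three sets according to the unordered pair $\{\sigma_v,\gamma_v\}$. The edges of $H$ inside these sets are exactly the swaps. Summing the lemma over the three sets gives $g(C)\le a$.

The edges of $H$ inside $C^+$ or $C^-$ are exactly the one-way edges. Summing the lemma over these two sets gives $g(C)\le2s$.

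Finally, if $X$ is the vertex set of a component of $H$, then $\out(X)=0$. The component therefore has at least $P_X(\sigma,\gamma)\ge g(X)\ge|X|$ edges, and so it contains a cycle.
\end{proof}

Suppose that $H$ is embedded in a surface. For a face $F$, let $p_F$, $a_F$ and $s_F$ count the edges of the three kinds along its boundary, with multiplicity. The \emph{weight} of $F$ is $\omega_F=3p_F+2a_F+s_F$, so that
\begin{equation}\label{eq:weights}
\sum_F\omega_F=6p+4a+2s.
\end{equation}

\begin{lemma}\label{lem:faces}
For every face $F$, the number $p_F+s_F$ is even and $\omega_F\le6(\ell_F-2)$. In addition:
\begin{enumerate}
\item if $\ell_F=3$, then $(p_F,a_F,s_F)$ is $(0,3,0)$ or $(1,1,1)$;
\item if $\ell_F=4$, then $p_F\ne3$;
\item if $\ell_F=5$, then $p_F\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sign changes an even number of times along a closed walk. Hence $p_F+s_F$ is even, which also gives (3).

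If all edges of a cycle but one are resolved, then $\sigma$ is constant on the cycle and the last edge is resolved too. This gives (2), and excludes $p_F=2$ for a triangle. Two swaps $uv$ and $vw$ force $\gamma_u=\sigma_v=\gamma_w$, so they do not lie on a triangle of $H$. This proves (1).

Both kinds of triangle have weight $6$. For $\ell_F\ge4$ we have $\omega_F\le3\ell_F\le6(\ell_F-2)$.
\end{proof}

The next proposition uses only an embedding of the coalition, and makes no assumption on the defect.

\begin{prop}\label{prop:size}
Suppose that $G(C)$ embeds in a surface of Euler characteristic $\chi$. Then
\[
11\,g(C)\le12\,(|C|-\chi),
\]
and in particular $|C|\ge12\chi$. If $\chi>0$, then $G(C)$ contains a $4$-cycle that is monochromatic in $\sigma$.
\end{prop}

\begin{proof}
By \eqref{eq:three}, \eqref{eq:weights}, Lemma \ref{lem:faces} and \eqref{eq:euler},
\[
11\,g(C)\le6p+4a+2s\le6\sum_F(\ell_F-2)\le12(|C|-\chi).
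\]
As $g(C)\ge|C|$, we get $|C|\ge12\chi$.

Now suppose that $G(C)$ has no monochromatic $4$-cycle. By Lemma \ref{lem:faces}, the quantity $2p_F+a_F$ is at most $3$, $6$ and $9$ on faces of length $3$, $4$ and $5$ respectively. On longer faces it is at most $2\ell_F$. So $2p_F+a_F\le3(\ell_F-2)$ for every face. Summing, we obtain $6|C|\le4p+2a\le6(|C|-\chi)$, and hence $\chi\le0$.
\end{proof}

To exclude coalitions of every size we must turn the $11$ into a $12$. The missing amount comes from the players outside the coalition.

\begin{prop}\label{prop:defect}
Suppose that $G$ embeds in a surface of Euler characteristic $\chi$, and that every member of $C$ has defect at most $2$ in $\sigma$. Then $\chi\le0$.
\end{prop}

\begin{proof}
We proceed in four steps.

\smallskip
\emph{Step 1: the coloring $\gamma$ is optimal.}
The bound on the defect gives $M_C(\sigma)\le|C|$. By \eqref{eq:identity} and the optimality of $\sigma$,
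\[
|C|\le g(C)\le M(\gamma)-M(\sigma)+g(C)=M_C(\sigma)-M_C(\gamma)\le|C|.
\]
So equality holds throughout. Therefore $\gamma$ is optimal, $M_C(\gamma)=0$, $M_C(\sigma)=|C|$, and every member gains exactly one unit. In particular $H=G(C)$, and each $v\in C$ has
\begin{itemize}
\item two conflicts in $\sigma$, both with vertices of $C$;
\item one conflict in $\gamma$, with a vertex outside $C$.
\end{itemize}

Fix an embedding of $G$ and consider the faces of its subgraph $H$. Let $V_F$ be the set of vertices of $V\setminus C$ that lie in the face $F$. No edge joins two different sets $V_F$, and every neighbor of $V_F$ in $C$ lies on the boundary of $F$. So we can permute the colors on each $V_F$ separately without changing the conflicts of $G(V\setminus C)$.

Say that $v\in C$ is \emph{charged} to $F$ if its conflict in $\gamma$ is with a vertex of $V_F$. Let $t_F^+$ and $t_F^-$ be the numbers of vertices of $C^+$ and $C^-$ charged to $F$, and put $m_F=\min(t_F^+,t_F^-)$. Charged vertices lie on the boundary, so
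\begin{equation}\label{eq:half}
m_F\le\lfloor \ell_F/2\rfloor .
\end{equation}

\smallskip
\emph{Step 2: we have $s+\sum_F m_F\ge|C|$.}
We build a coloring $\tau$. Let $\tau=\gamma$ on $C^+$ and $\tau=\sigma$ on $C^-$. By Lemma \ref{lem:kinds}, the conflicts of $\tau$ inside $C$ are exactly the $s$ swaps. Note that $\tau-1$ equals $\sigma$ on $C^+$ and $\gamma$ on $C^-$.

If we color $V_F$ by $\sigma$, then by Step 1 there are exactly $t_F^+$ conflicts between $V_F$ and $C$. If we color it by $\sigma+1$, then subtracting $1$ from all colors shows that there are exactly $t_F^-$. We take the better option in each face. Then
\[
M(\tau)=M_{V\setminus C}(\sigma)+s+\sum_F m_F,
\qquad\text{while}\qquad
M(\sigma)=M_{V\setminus C}(\sigma)+|C|.
\]
The claim follows from the optimality of $\sigma$.

\smallskip
\emph{Step 3: if $\sigma$ does not use the color $j$ on the boundary of $F$, then every vertex $v$ charged to $F$ has $\gamma_v=j$.}
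We use a color exchange in the manner of Kempe. Starting from $\gamma$, exchange on $V_F$ the two colors other than $j$. A boundary vertex with $\gamma_v=j$ keeps the same conflicts.

For a boundary vertex with $\gamma_v\ne j$, the exchanged colors are $\sigma_v$ and $\gamma_v$. By Step 1, $v$ had no neighbor of color $\sigma_v$ in $V_F$. So after the exchange it has no conflict with $V_F$. If such a vertex were charged to $F$, the total number of conflicts would drop. This is impossible because $\gamma$ is optimal.

\smallskip
\emph{Step 4: every face satisfies $\omega_F+2m_F\le6(\ell_F-2)$.}
By Step 3, when $\sigma$ uses at most two colors on the boundary of $F$, the vertices charged to $F$ have the same color in $\gamma$. They are then pairwise nonadjacent, since $M_C(\gamma)=0$. We go through the cases left by Lemma \ref{lem:faces}.
\begin{itemize}
\item $\ell_F=3$. Here $\omega_F=6$. If all three edges are one-way, the three vertices have the same sign. Otherwise one edge is resolved, so $\sigma$ misses a color and at most one vertex is charged. In both cases $m_F=0$.
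\item $\ell_F=4$ and $p_F=4$. Here $\omega_F=12$. As $\sigma$ misses two colors, Step 3 shows that no vertex is charged, so $m_F=0$.
\item $\ell_F=4$ and $p_F=2$. Here $\omega_F\le10$. As $\sigma$ misses a color, at most two vertices are charged, so $m_F\le1$.
\item $\ell_F=4$ and $p_F\le1$. Since $p_F+s_F$ is even, $s_F\ge p_F$ and so $\omega_F\le8$. By \eqref{eq:half}, $m_F\le2$.
\item $\ell_F=5$. Since $p_F\le4$, we have $\omega_F\le14$. By \eqref{eq:half}, $m_F\le2$.
\item $\ell_F\ge6$. By \eqref{eq:half}, $\omega_F+2m_F\le4\ell_F\le6(\ell_F-2)$.
\end{itemize}

Finally, we combine \eqref{eq:three}, Step 2, \eqref{eq:weights}, Step 4 and \eqref{eq:euler}:
\[
12\,|C|\le6p+4a+2\Bigl(s+\sum_Fm_F\Bigr)=\sum_F(\omega_F+2m_F)\le12\,(|C|-\chi).
\]
Hence $\chi\le0$.
\end{proof}

We turn to the counterexamples, still with $K=\mathbb Z_3$. They are assembled from two kinds of \emph{blocks}. Each block carries two colorings $\sigma$ and $\gamma$, which differ on its \emph{outer} vertices and agree on its \emph{inner} vertices. The inner vertices play the role of the anchors in \cite{gogoi}. The colors of a block may be renamed.

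The \emph{triangle block} is a $K_4$ with outer vertices $u,v,w$ and inner vertex $y$.

The \emph{square block} consists of an outer cycle $uwvw'$ with the chord $uv$, an inner cycle $yzy'z'$ with the chord $zz'$, and the six edges
\[
uy,\quad wy,\quad wz,\quad vy',\quad w'y',\quad w'z'.
\]
These six edges follow the cyclic order of both cycles. So the block without the chord $uv$ can be drawn in a disc bounded by the outer cycle.

The colorings of the square block are as follows. Those of the triangle block are their restrictions to $u,v,w,y$.
\[
\begin{array}{c|cccc|cccc}
 &u&v&w&w'&y&y'&z&z'\\ \hline
\sigma&0&1&0&1&2&2&1&0\\
\gamma&1&0&2&2&2&2&1&0
\end{array}
\]

\begin{lemma}\label{lem:blocks}
In both blocks $\sigma$ is optimal. In passing from $\sigma$ to $\gamma$, the vertex $u$ of a triangle block gains one unit, and so do the vertices $u$ and $v$ of a square block. The payoffs of the other outer vertices do not change.
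\end{lemma}

\begin{proof}
In the triangle block, the only conflict is $uw$ in $\sigma$ and $wy$ in $\gamma$. In the square block, the conflicts are $uw$ and $vw'$ in $\sigma$, and $wy$ and $w'y'$ in $\gamma$. This gives the payoffs. Every $3$-coloring of $K_4$ has a conflict. It remains to show that every $3$-coloring of the square block has two.

Suppose first that there is no conflict among $y,z,y',z'$. After renaming the colors, these vertices are colored as in the table. Call $w$ \emph{displaced} if its color is not $0$, and $w'$ displaced if its color is not $1$. A displaced vertex is in conflict with an inner vertex, so we are done if both are displaced. If exactly one is, then $u$ and $v$ are both adjacent to the color $2$ and to the color of the undisplaced one. As $u$ and $v$ are adjacent, there is a second conflict. If neither is displaced, then each of $u$ and $v$ sees all three colors among $w,w',y,y'$, which gives two conflicts.

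Suppose now that there is a conflict among $y,z,y',z'$. We may assume that no outer vertex is in a conflict. Then $u,v,w$ have distinct colors and $w'$ has the color of $w$. It follows that $y$ has the color of $v$, and $y'$ has the color of $u$. Neither $z$ nor $z'$ has the color of $w$, so each of them is in conflict with $y$ or $y'$.
\end{proof}

If the edges of a graph are partitioned into blocks and $\sigma$ is optimal on each block, then $\sigma$ is optimal on the graph. Gains also add over the blocks. We use these facts in the next two propositions.

\begin{prop}\label{prop:examples}
There are a graph with $24$ vertices on the torus and a graph with $26$ vertices on the Klein bottle, each with an optimal $3$-coloring of defect $2$ from which a coalition of $12$ players strongly deviates.
\end{prop}

\begin{proof}
Both graphs come from one triangulation of the punctured plane. For $i\in\mathbb Z$, take two points of \emph{index} $i$:
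\[
x_i^\pm=(\pm2^i,0)\ \text{ for odd } i,\qquad x_i^\pm=(0,\pm2^i)\ \text{ for even } i.
\]
The boundary of a quadrant contains one point $x_i$ of each index, and the triangles $x_{i-1}x_ix_{i+1}$ tile the quadrant. We call $x_i$ the \emph{middle} of this triangle. The triangle is \emph{black} if $i$ is odd and the quadrant is the first or third, or if $i$ is even and the quadrant is the second or fourth. Every edge lies in exactly one black triangle, and every point is the middle of exactly one.

Give the points of index $i$ the colors
\[
\sigma=i+(-1)^i,\qquad\gamma=i\pmod 3.
\]
For odd $i$, the colors of $x_{i-1},x_i,x_{i+1}$ in $\sigma$ are $i,\,i-1,\,i-1$. For even $i$ they are $i+1,\,i+1,\,i$. In each black triangle, place a new vertex joined to the three corners, with the color that $\sigma$ misses on them. This makes a triangle block in which $u$ is the middle, and $w$ is $x_{i+1}$ for odd $i$ and $x_{i-1}$ for even $i$. The conflicts of $\sigma$ form the $4$-cycles on the points of indices $2j-1$ and $2j$, so the defect is $2$.

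\smallskip
\emph{The torus.} Multiplication by $64$ raises all indices by $6$, and preserves the black triangles and both colorings. The quotient of the punctured plane by this map is a torus. On it we obtain a simple graph with $12$ outer and $12$ inner vertices, whose edges are partitioned into $12$ triangle blocks. By Lemma \ref{lem:blocks}, $\sigma$ is optimal and every outer vertex gains one unit.

\smallskip
\emph{The Klein bottle.} Keep only the triangles whose middles have indices $1,\dots,6$. Replace both points of index $0$ by the origin $o$, and both points of index $7$ by $\infty$. This gives a triangulation of the sphere with $14$ vertices, $36$ edges and $24$ faces. Each edge still lies in exactly one black triangle.

Remove the interiors of the black triangles $o\,x_1^+x_2^+$ and $x_5^+x_6^-\infty$. Glue the edge from $o$ to $x_1^+$ onto the edge from $x_6^-$ to $\infty$, respecting these directions, and write
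\[
v=o=x_6^-,\qquad u=x_1^+=\infty,\qquad w=x_2^+,\qquad w'=x_5^+.
\]
Identified vertices have the same colors, as their indices differ by $6$. The graph stays simple, because $o$ and $x_1^+$ had neighbors of index at most $3$, while $x_6^-$ and $\infty$ had neighbors of index at least $4$.

The two holes have merged into one, bounded by the cycle $uwvw'$. Closing it with a disc gives a surface of Euler characteristic $12-35+23=0$. Each removed triangle lay to the left of its directed edge, so the gluing reverses orientation. The surface is therefore the Klein bottle.

The colors of $u,v,w,w'$ are those of the table. We draw the inner part of a square block in the new disc, with the glued edge as the chord $uv$. The other ten black triangles become triangle blocks as before. The graph has $12+10+4=26$ vertices, and the blocks partition its edges, so $\sigma$ is optimal. The square block gives one unit to $u$ and to $v$, which were the middles of the two removed triangles. Every other outer vertex gains one unit in its own triangle block. The conflicts of $\sigma$ are still three disjoint $4$-cycles.
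\end{proof}

The last construction shows that the bound $|C|\ge24$ in Proposition \ref{prop:size} is attained. It also shows that Proposition \ref{prop:defect} fails if only $G(C)$ is required to embed.

\begin{prop}\label{prop:snub}
There is a graph with an optimal $3$-coloring of defect $2$ and a strongly deviating coalition $C$ such that $|C|=24$ and $G(C)$ is planar.
\end{prop}

\begin{proof}
Take an octahedron with a $3$-coloring without conflicts. Let $C$ be the set of its $24$ directed edges, and draw $AB$ as a point of that edge close to $A$. Join $AB$ to $BA$. Whenever $ABD$ is a face read counterclockwise, join $BD$ to $BA$ and to $AB$. Each face then contains a hexagon with three noncrossing chords, so the resulting graph, the snub cube, is planar.

Let $\sigma_{AB}$ be the color of $A$ and $\gamma_{AB}$ the color of $B$. For an edge of the octahedron with counterclockwise faces $ABD$ and $BAD'$, put
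\[
u=AB,\qquad v=BA,\qquad w=AD',\qquad w'=BD.
\]
These four vertices carry the five outer edges of a square block, with the right colors. The twelve sets of five edges partition the snub cube. Complete each of them to a square block with new inner vertices. Every member of $C$ is $u$ or $v$ in exactly one block, and $w$ or $w'$ in exactly one. So it has defect $2$ and gains one unit, while $\sigma$ is optimal by Lemma \ref{lem:blocks}.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:main}
For a closed surface $\Sigma$, the following are equivalent.
\begin{enumerate}
\item In every graph that embeds in $\Sigma$, every optimal $3$-coloring of defect at most $2$ is a strong equilibrium.
\item $\Sigma$ is the sphere or the projective plane.
\end{enumerate}
\end{theorem}

\begin{proof}
On the sphere and the projective plane $\chi>0$, so Proposition \ref{prop:defect} excludes a strong deviation. Every other surface contains one of the graphs of Proposition \ref{prop:examples}, since handles and crosscaps can be added inside a face.
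\end{proof}

\begin{theorem}\label{thm:planar}
Let $G$ be planar, let $k\ge2$, and let $\sigma$ be an optimal coloring. Then $\sigma$ is a $23$-SE. It is an SE under each of the following conditions:
\begin{enumerate}
\item $\sigma$ has defect at most $2$;
\item $G$ has maximum degree at most $8$;
\item $\sigma$ has no monochromatic $4$-cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
For $k=2$ we apply Theorem \ref{thm:two}. For $k\ge4$, Theorem \ref{thm:four} shows that $\sigma$ has no conflicts, so nobody can gain.

Let $k=3$. Proposition \ref{prop:size} with $\chi=2$ gives the $23$-SE claim and case (3), and Theorem \ref{thm:main} gives case (1). In an optimal coloring, the color of $v$ is a least frequent one among its neighbors. So $v$ has defect at most $\lfloor\delta(v)/3\rfloor$, and case (2) follows from case (1).
\end{proof}

In Example \ref{ex:radio}, Theorem \ref{thm:planar} says that a group of fewer than $24$ districts can never retune to the benefit of all its members. If no district borders more than eight others, no group of any size can.

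\begin{remark}
The conjecture of \cite{gmmpr} is stated for graphs with no $(k,1)$-coloring. To meet this condition, it is enough to add the following planar component to the graphs of Proposition \ref{prop:examples}.

A \emph{sun} is a triangle with three further vertices, one joined to the two ends of each side. It has no $(2,1)$-coloring. Indeed, two corners share a color, so all their other neighbors take the second color, and the third corner gets two conflicts. Join a new vertex $r$ to all vertices of two disjoint suns. The result is planar. It has no $(3,1)$-coloring, because the color of $r$ would be missing from one sun.

Each sun forms with $r$ three copies of $K_4$ with no edge common to all three, so it forces two conflicts. Two are achieved by coloring $r$ with $2$, the corners with $0,1,2$, and the vertices on the sides $01,02,12$ with $0,1,0$. This coloring is optimal and has defect $2$.
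\end{remark}

\section{Conclusions and future developments}

With three colors and defect at most two, optimal colorings are guaranteed to be strong equilibria exactly on the surfaces of positive Euler characteristic. Planar and toroidal graphs, which behave alike as regards the existence of $(3,2)$-colorings, fall on opposite sides of this line.

A planar graph always has a $(3,2)$-coloring, but its optimal colorings may have larger defect. So Theorem \ref{thm:main} does not cover all of them, and we leave the following open.

\begin{conjecture}
Every optimal coloring of a planar graph is a strong equilibrium.
\end{conjecture}

By our results, a counterexample needs three colors and a coalition of at least $24$ players. The coalition must contain a monochromatic $4$-cycle and a player of defect at least $3$, and its members must gain less than $12/11$ on average. By Proposition \ref{prop:snub}, a proof has to use the planarity of the graph outside the coalition. In Proposition \ref{prop:defect} the bound on the defect enters only through Step 1, so the task is to handle members that have several conflicts with outsiders, or that have such conflicts before deviating.

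One could also ask for the analogue of Theorem \ref{thm:main} with $k\ge4$ colors. We have not treated that case on any surface other than the sphere.

\end{document}
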